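# A Short Convergence Proof for a Semi-smooth Newton Method in Time-Optimal Control of Linear ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

The theorem of Ito and Kunisch on local superlinear convergence of a semi-smooth Newton method for regularized linear time-optimal control is given a short, self-contained proof. The hypotheses are theirs: one input is controllable and not always saturated, no input is at a junction point at the final time, and a scalar Schur complement does not vanish. The last condition is needed only at the solution. Analyticity of the adjoint implies that the generalized derivative is continuous there, so the classical argument for Newton's method applies. Under the same hypotheses the q-order is at least $1+\frac1{2n}$, where $n$ is the state dimension.

## 1 Introduction

This note is concerned with Newton's method for time-optimal control of linear systems with box constraints. Ito and Kunisch [IK] add a quadratic control cost to the problem and solve the resulting nonsmooth optimality system by a semi-smooth Newton method. Their main result, [IK, Theorem 3.2], states that under four hypotheses (H1)–(H4) the iteration converges locally at a superlinear rate. For related work on the wave equation see [KW], and for problems with fixed horizon see [JLN].

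The proof in [IK], which is the only one known to us, has two independent parts. Newton differentiability is derived from the theorem on the max-operator between Lebesgue spaces [HIK] and two chain rules. A uniform bound on the inverse Newton operators is obtained by solving and estimating the inhomogeneous linearized system at every point near the solution. An abstract convergence theorem then combines the two.

Our proof rests on one observation. The adjoint of the solution is analytic, so (H3) implies that the switching functions meet the kinks of the control law only finitely often. The Newton operator is therefore continuous in norm at the solution. The same estimate bounds the linearization error, and what remains is to compute the kernel of a single operator. Neither semi-smooth calculus nor estimates for the inhomogeneous system are needed. The outside tools are the Neumann series and the bounded inverse theorem.

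Section 2 fixes the setting, and section 3 contains the entire proof. Section 4, which is not needed for the theorem, gives the order of convergence, an explicit form of (H4), and an example.

Several ingredients are borrowed. The function spaces and the reduction to the unknowns $(\delta p(1),\delta\tau)$ come from [IK]. Counting switching points by analyticity is classical, see [HL]. Treating points near a kink separately is standard in semi-smooth analysis [HIK, U], as is deriving a q-order from the measure of that set [U]. Schiela [S] bases a concise convergence proof on continuity of superposition operators. D. and G. Wachsmuth [WW] use continuity of a derivative at the solution for bang-bang control of elliptic equations. The final step is the textbook one [OR]. What we add is that the hypotheses of [IK] already force this continuity, which makes the rest of their apparatus unnecessary.

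## 2 The regularized problem and its Newton iteration

Let $A\in\mathbb R^{n\times n}$, let $B\in\mathbb R^{n\times m}$ have columns $b_i$, and fix $\varepsilon>0$. The regularized problem is

$$
(P_\varepsilon)\qquad \min_{\tau\ge0,\,u}\int_0^\tau\Big(1+\frac\varepsilon2|u|^2\Big)dt,\qquad \dot x=Ax+Bu,\quad |u|_{\ell^\infty}\le1,\quad x(0)=x_0,\quad x(\tau)=x_1 .
$$

Put $\sigma_\varepsilon(s)=\max(-1,\min(1,s/\varepsilon))$, acting coordinate-wise on vectors. With time rescaled to $[0,1]$, the optimality system for $z=(x,p,u,\tau)$ consists of $x(0)=x_0$ and

$$
F(z):=\begin{pmatrix}\dot x-\tau(Ax+Bu)\\ -\dot p-\tau A^Tp\\ u+\sigma_\varepsilon(B^Tp)\\ x(1)-x_1\\ 1+\frac\varepsilon2|u(1)|^2+p(1)^T(Ax(1)+Bu(1))\end{pmatrix}=0. \tag{2.1}
$$

Throughout, $z_\varepsilon=(x_\varepsilon,p_\varepsilon,u_\varepsilon,\tau_\varepsilon)$ is a solution of this system with $\tau_\varepsilon>0$, for instance a solution of $(P_\varepsilon)$ with its associated adjoint. Positivity of $\tau_\varepsilon$ is implicit in [IK], since otherwise the matrix $A_{11}$ inverted in (H4) below is zero. The first three hypotheses are:

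**(H1)** The pair $(A,b_{i^*})$ is controllable for some index $i^*$.

**(H2)** $|b_{i^*}^Tp_\varepsilon(\bar s)|<\varepsilon$ for some $\bar s\in(0,1)$.

**(H3)** $|b_i^Tp_\varepsilon(1)|\ne\varepsilon$ for $i=1,\dots,m$.

Using (H3), fix any $\bar t\in(0,1)$ such that $|b_i^Tp_\varepsilon|\neq\varepsilon$ on $[\bar t,1]$ for all $i$. Let $U$ be the space of all $u\in L^2(0,1;\mathbb R^m)$ that are of class $W^{1,2}$ on $(\bar t,1)$, with $|u|_U^2=|u|^2_{L^2(0,1)}+|\dot u|^2_{L^2(\bar t,1)}$. Writing $L^2$ and $W^{1,2}$ for the spaces of $\mathbb R^n$-valued functions on $(0,1)$, set

$$
X=\{x\in W^{1,2}:x(0)=0\}\times W^{1,2}\times U\times\mathbb R,\qquad Z=L^2\times L^2\times U\times\mathbb R^n\times\mathbb R .
$$

All points $z$ are taken in $z_\varepsilon+X$, so that $x(0)=x_0$.

Let $\chi_p(t)$ be the diagonal matrix whose $i$-th entry is $1$ if $|b_i^Tp(t)|<\varepsilon$ and $0$ otherwise. The generalized derivative of $F$ in the direction $\delta z=(\delta x,\delta p,\delta u,\delta\tau)\in X$ is

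$$
DF(z)\delta z=\begin{pmatrix}\frac{d}{dt}\delta x-\tau A\delta x-\tau B\delta u-\delta\tau(Ax+Bu)\\ -\frac d{dt}\delta p-\tau A^T\delta p-\delta\tau A^Tp\\ \delta u+\varepsilon^{-1}\chi_pB^T\delta p\\ \delta x(1)\\ p(1)^TA\delta x(1)+(Ax(1)+Bu(1))^T\delta p(1)+(B^Tp(1)+\varepsilon u(1))^T\delta u(1)\end{pmatrix}. \tag{2.2}
$$

Since $W^{1,2}$ embeds into $C[0,1]$, the matrix $\chi_p$ is constant on $[\bar t,1]$ for $z$ near $z_\varepsilon$. For such $z$ we have $F(z)\in Z$ and $DF(z)\in\mathcal L(X,Z)$. The iteration under study is

$$
z^{k+1}=z^k-DF(z^k)^{-1}F(z^k). \tag{2.3}
$$

To state the last hypothesis, put $E(t)=e^{\tau A(1-t)}$ and

$$
\begin{aligned}
A_{11}&=\frac\tau\varepsilon\int_0^1EB\chi_pB^TE^T\,dt,\\
A_{12}&=\frac\tau\varepsilon\int_0^1E(t)B\chi_p(t)B^T\int_t^1e^{\tau A^T(s-t)}A^Tp(s)\,ds\,dt-\int_0^1E\,(Ax+Bu)\,dt,\\
A_{21}&=(Ax(1)+Bu(1))^T-\varepsilon^{-1}(B^Tp(1)+\varepsilon u(1))^T\chi_p(1)B^T .
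\end{aligned}
$$

The assumption in [IK] is

**(H4)** $|A_{21}A_{11}^{-1}A_{12}|\ge c>0$ for all $z$ in a neighborhood of $z_\varepsilon$.

We use only its consequence

**(H4′)** $A_{21}A_{11}^{-1}A_{12}\ne0$ at $z=z_\varepsilon$.

Invertibility of $A_{11}$ at $z_\varepsilon$ is checked in Lemma 3.2.

**Remark 2.1.** We read two passages of [IK] as the proofs there require. The threshold in the definition of the sets $I_i$, which determine $\chi_p$, is $\varepsilon$ (it is printed as $1/\varepsilon$). Closeness of the initialization refers to all four components of $z$, including the adjoint.

## 3 Convergence of the semi-smooth Newton method

The following result contains [IK, Theorem 3.2].

**Theorem 3.1.** *Assume (H1)–(H3) and (H4′). If $|z^0-z_\varepsilon|_X$ is sufficiently small, then the iteration (2.3) is well defined and converges q-superlinearly to $z_\varepsilon$ in the norm of $X$.*

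The proof uses two lemmas. Choose $\gamma>0$ with $|b_i^T\delta p(t)|\le\gamma|\delta z|_X$ for all $i$, $t$ and $\delta z\in X$. For $r\ge0$ define

$$
K_r=\big\{t\in[0,1]:\ \operatorname{dist}\big(b_i^Tp_\varepsilon(t),\{-\varepsilon,\varepsilon\}\big)\le\gamma r\ \text{ for some }i\big\},\qquad \omega(r)=r+(\operatorname{meas}K_r)^{1/2}.
$$

**Lemma 3.1.** *Assume (H3). Then $\omega(r)\downarrow0$ as $r\downarrow0$, and there is a constant $C$ such that, whenever $r=|z-z_\varepsilon|_X$ is small,*

$$
\|DF(z)-DF(z_\varepsilon)\|\le C\omega(r),\qquad |F(z)-F(z_\varepsilon)-DF(z)(z-z_\varepsilon)|_Z\le C\omega(r)\,r. \tag{3.1}
$$

*Proof.* Since $p_\varepsilon(t)=e^{\tau_\varepsilon A^T(1-t)}p_\varepsilon(1)$, the functions $b_i^Tp_\varepsilon\pm\varepsilon$ are analytic on $\mathbb R$. By (H3) none of them vanishes identically, so $K_0$ is finite. The sets $K_r$ decrease to $K_0$, and hence $\omega(r)\downarrow0$. For small $r$ the set $K_r$ does not meet $[\bar t,1]$, by the choice of $\bar t$.

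Apart from the term $\sigma_\varepsilon(B^Tp)$, the map $F$ is a continuous polynomial of degree two. This part contributes $O(r)$ and $O(r^2)$ to the two left-hand sides in (3.1). It remains to estimate in $U$ the functions

$$
\varepsilon^{-1}(\chi_p-\chi_{p_\varepsilon})B^T\delta p\quad\text{for }|\delta z|_X\le1,\qquad\quad
\sigma_\varepsilon(B^Tp)-\sigma_\varepsilon(B^Tp_\varepsilon)-\varepsilon^{-1}\chi_pB^T(p-p_\varepsilon).
$$

If $t\notin K_r$, then for each $i$ the numbers $b_i^Tp(t)$ and $b_i^Tp_\varepsilon(t)$ lie in the same one of the three open intervals on which $\sigma_\varepsilon$ is affine. Both functions therefore vanish outside $K_r$. In particular they vanish on $[\bar t,1]$, so their $U$-norms equal their $L^2$-norms. On $K_r$ their coordinates are bounded by $\gamma/\varepsilon$ and $2\gamma r/\varepsilon$, respectively. This gives (3.1). $\square$

**Lemma 3.2.** *Assume (H1)–(H3). Then $A_{11}$ is invertible at $z_\varepsilon$. If (H4′) holds as well, then $DF(z_\varepsilon):X\to Z$ has a bounded inverse.*

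*Proof.* All quantities are evaluated at $z=z_\varepsilon$. If $A_{11}\xi=0$, then $\int_0^1|\chi_pB^TE^T\xi|^2dt=0$, so by (H2) we have $b_{i^*}^TE(t)^T\xi=0$ for $t$ near $\bar s$. Repeated differentiation shows that $E(\bar s)^T\xi$ is orthogonal to all vectors $A^kb_{i^*}$. By (H1), $\xi=0$.

Now consider $DF(z_\varepsilon)\delta z=f$ with $f\in Z$. Once $\delta p(1)$ and $\delta\tau$ are prescribed, rows two, three and one of (2.2) successively determine $\delta p\in W^{1,2}$, $\delta u\in U$ and $\delta x\in W^{1,2}$, uniquely and linearly in $(\delta p(1),\delta\tau,f)$. The last two rows then form $n+1$ linear equations for the $n+1$ unknowns $(\delta p(1),\delta\tau)$, with a matrix independent of $f$. Thus $DF(z_\varepsilon)$ is bijective if $f=0$ forces these unknowns to vanish.

For $f=0$ the first three rows give

$$
\delta p(t)=E(t)^T\delta p(1)+\delta\tau\int_t^1e^{\tau A^T(s-t)}A^Tp(s)\,ds,\qquad \delta u=-\varepsilon^{-1}\chi_pB^T\delta p,
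$$

$$
\delta x(1)=\int_0^1E\,\big(\tau B\delta u+\delta\tau(Ax+Bu)\big)dt=-A_{11}\delta p(1)-A_{12}\delta\tau .
$$

Row four says $\delta x(1)=0$, that is, $\delta p(1)=-A_{11}^{-1}A_{12}\delta\tau$. Row five then reads $0=A_{21}\delta p(1)=-A_{21}A_{11}^{-1}A_{12}\delta\tau$. By (H4′) we get $\delta\tau=0$, and so $\delta p(1)=0$. The inverse is bounded by the bounded inverse theorem. $\square$

*Proof of Theorem 3.1.* Let $\beta=\|DF(z_\varepsilon)^{-1}\|$. Take $\rho>0$ so small that (3.1) holds for $r\le\rho$ and $4\beta C\omega(\rho)\le1$. Suppose that $r_k:=|z^k-z_\varepsilon|_X\le\rho$. By the first estimate in (3.1) and the Neumann series, $DF(z^k)$ is invertible with $\|DF(z^k)^{-1}\|\le2\beta$. Since $F(z_\varepsilon)=0$,

$$
z^{k+1}-z_\varepsilon=-DF(z^k)^{-1}\big(F(z^k)-F(z_\varepsilon)-DF(z^k)(z^k-z_\varepsilon)\big).
$$

The second estimate in (3.1) yields

$$
r_{k+1}\le2\beta C\,\omega(r_k)\,r_k\le\tfrac12r_k. \tag{3.2}
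$$

By induction, if $r_0\le\rho$ then all iterates exist and $r_k\to0$. Hence $\omega(r_k)\to0$, and (3.2) is q-superlinear convergence. $\square$

## 4 Two consequences and an example

Let $\nu$ be the largest multiplicity of a zero in $[0,1]$ of the functions $b_i^Tp_\varepsilon\pm\varepsilon$, with $\nu=1$ if there is no zero.

**Corollary 4.1.** *Under the assumptions of Theorem 3.1 we have $\nu\le n$, and the convergence has q-order at least $1+\frac1{2\nu}$.*

*Proof.* Let $\varphi$ be one of these functions. By the Cayley–Hamilton theorem, $\dot\varphi$ solves a homogeneous linear differential equation of order $n$. A zero of $\varphi$ of multiplicity greater than $n$ would give $\dot\varphi\equiv0$ and then $\varphi\equiv0$, contradicting (H3). Thus $\nu\le n$.

Near each of its finitely many zeros $t_0\in[0,1]$ we have $|\varphi(t)|\ge c|t-t_0|^\nu$ with $c>0$, and on the rest of $[0,1]$ the function $|\varphi|$ is bounded away from zero. Therefore $\operatorname{meas}K_r=O(r^{1/\nu})$, and the claim follows from (3.2). $\square$

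In [IK], hypothesis (H4) is imposed on a neighborhood because $\chi_p$ need not depend continuously on $p$. At the solution this difficulty does not arise.

**Proposition 4.1.** *Assume (H1)–(H3) and put $v=Ax_\varepsilon+Bu_\varepsilon$. Then (H4) and (H4′) are both equivalent to*

$$
v(1)^TA_{11}^{-1}e^{\tau_\varepsilon A}v(0)\ne0, \tag{4.1}
$$

*where $A_{11}$ is evaluated at $z_\varepsilon$.*

*Proof.* By the proof of Lemma 3.1, $\chi_p=\chi_{p_\varepsilon}$ outside $K_r$. As $z\to z_\varepsilon$ we therefore have $\chi_p\to\chi_{p_\varepsilon}$ in $L^1$, while $\chi_p(1)$ is eventually constant. Hence $A_{11}$, $A_{12}$ and $A_{21}$ are continuous at $z_\varepsilon$, and (H4′) is equivalent to (H4).

Now let $z=z_\varepsilon$. The $i$-th coordinate of $B^Tp(1)+\varepsilon u(1)$ vanishes whenever $|b_i^Tp(1)|<\varepsilon$, so $A_{21}=v(1)^T$. The inner integral in $A_{12}$ equals $(1-t)A^Tp(t)$. Moreover $u$ is Lipschitz continuous, with $\dot u=\frac\tau\varepsilon\chi_pB^TA^Tp$ outside $K_0$. The function $w=Ev$ satisfies $\dot w=EB\dot u$, because $\dot x=\tau v$. Consequently

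$$
A_{12}=\int_0^1\big((1-t)\dot w-w\big)dt=-w(0)=-e^{\tau A}v(0).
$$

Thus the expression in (4.1) equals $-A_{21}A_{11}^{-1}A_{12}$. $\square$

**Example 4.1.** Take the double integrator

$$
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad x_0=\begin{pmatrix}-d\\0\end{pmatrix},\qquad x_1=0,
$$

with $d>0$ and $0<\varepsilon<2$. Put $a=\varepsilon/(2+\varepsilon)<\frac12$. Substitution shows that (2.1) is solved by

$$
\tau=\Big(\frac{d}{\frac14-\frac{a^2}3}\Big)^{1/2},\qquad p(t)=(2+\varepsilon)\begin{pmatrix}-1/\tau\\ t-\frac12\end{pmatrix},\qquad u=-\sigma_\varepsilon(B^Tp),
$$

together with the corresponding state. Hypotheses (H1)–(H3) hold, and the junction points $\frac12\pm a$ are simple. With $M=e^{\tau A/2}$ we find

$$
A_{11}=\frac\tau\varepsilon\,M\operatorname{diag}\Big(\frac{2\tau^2a^3}3,\,2a\Big)M^T,\qquad v(0)=-v(1)=\begin{pmatrix}0\\1\end{pmatrix}.
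$$

The expression in (4.1) equals $\varepsilon(3-4a^2)/(8\tau a^3)>0$. The iteration therefore converges locally to this solution with q-order at least $3/2$.
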